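# When Do Polynomial Closure Certificates Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

A *closure certificate* is a function of two states whose nonnegativity set is an inductive transition invariant. Every barrier certificate can be converted into one, but the known conversion is discontinuous, whereas automated searches typically use polynomials. This paper asks whether the conversion can stay within polynomials, and shows that in general it cannot, at any degree. Let the state set be compact and equal to the closure of its connected interior. For a continuous system with a full-dimensional convex additive disturbance, a polynomial or real-analytic closure certificate for safety or persistence exists if and only if *no transition at all* enters the region to be avoided. Finite conjunctions of such functions do no better. We prove a similar criterion for the safety of deterministic polynomial maps, assuming that some initial state has a Zariski-dense limit set and that no invariant algebraic set disconnects the interior of the state set. We then find the smallest repair. In a min–max expression, two polynomials are necessary and sufficient to certify all robust safety properties. Three are necessary and sufficient for all robust persistence properties, when a separate ranking function is allowed.

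## 1 Introduction

Certificate-based verification fixes a template, usually polynomials of some degree, and searches it for a proof. When the search fails, one raises the degree. For barrier certificates [2] on compact sets this strategy is justified: a robustly safe system has a barrier whose inequalities hold with slack, and a close polynomial approximation of it is again a barrier. We examine whether the same strategy is justified for closure certificates.

**Closure Certificates and Their Templates.** Murali, Trivedi and Zamani [1] introduced closure certificates as real-valued versions of transition invariants [3]. They compared them with barrier certificates in two results. A linear closure certificate can succeed where barriers need high degree [1, Theorem 3]. Conversely, every barrier $B$ yields a closure certificate, namely a step function that is nonnegative exactly when $B(x)>0$ or $B(y)\le0$ [1, Theorem 4]. Together these suggest that nothing is lost by searching for closure certificates instead of barriers. The second result, however, leaves the template. *Does a polynomial barrier certificate guarantee a polynomial closure certificate?*

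**An Illustrative Example.** Consider
$$x'=x/2+w,\qquad |w|\le 0.1,$$
on $[-1,1]$, with initial state $0$ and unsafe set $[0.5,1]$. The linear function $x-0.3$ is a barrier certificate with room to spare. Yet by Theorem 1 this system has no polynomial closure certificate.

The intuition is as follows. The disturbance can steer between any two states of $(-0.2,0.2)$, so a certificate $T(x,y)$ must exclude the same targets $y$ for all these states $x$. The boundary of $\{T\ge0\}$ therefore contains a horizontal segment. A polynomial that changes sign across this segment changes sign across the whole line containing it. That line passes through the interior of the transition relation, where $T$ must be nonnegative. The function $\max\{x-0.3,\;0.3-y\}$ can turn a corner, and it is a closure certificate.

**Contributions.** The nonexistence results below assume that the state set is the closure of its connected interior.

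1. For continuous systems with a full-dimensional convex additive disturbance, we show that finite conjunctions of analytic inequalities can exclude only states that have no predecessor (Theorem 1).
2. For deterministic polynomial maps with a Zariski-dense limit set of an initial state and no separating invariant algebraic set, we show that polynomial closure certificates prove exactly the safety properties that follow from finite unrolling (Theorem 2). This covers Hénon maps with an initial state that is not asymptotically periodic.
3. We show that finite disjunctions can also fail for persistence (Theorem 3).
4. We construct certificates from two polynomials for robust safety, and from three polynomials and a ranking function for robust persistence. Both numbers are optimal (Theorem 4).

**Related works.** Neural [7], interpolation-inspired [5] and vector [6] closure certificates enlarge the available templates, and [4] treats controller synthesis. The works [5, 6] address the failure of one fixed template. Our obstructions hold at all degrees, and Section 5 extends them to both notions. The conversion in [5, Theorem 7], like that of [1], is a step function. Polynomial Lyapunov and drift functions are known to fail on some unbounded state sets [10, 11]. The failures here occur on compact sets, for properties that hold with a margin.

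Two of our ingredients are borrowed. In real algebraic geometry, continuing a piece of the boundary of a set into its interior is a classical way to show that the set is not a conjunction of polynomial inequalities [12]. What we add is that recurrence forces this configuration on *every* candidate invariant. Our constructions adapt the smoothing of perturbed reachable sets from converse barrier theorems [8] and the counting of visits from co-Büchi barrier certificates [9].

## 2 Preliminaries

### 2.1 Discrete-time Dynamical Systems

A system is a triple $(X,X_0,f)$. Here $X\subset\mathbb R^n$ is compact, $X_0\subseteq X$ is nonempty and compact, and $f\subseteq X\times X$ is a relation with $f(x)\neq\emptyset$ for all $x$. We write $f^k$ for the $k$-fold composition. A *trajectory* is a sequence $s=(x_k)_{k\ge0}$ with $x_{k+1}\in f(x_k)$, starting anywhere in $X$. Its *limit set* is the set of limits of its subsequences.

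We call $X$ *regular* if it is the closure of its interior and the interior is connected. Boxes and balls are regular. Any two points of a connected open set can be joined within it by a polynomial arc: approximate a path uniformly and correct the endpoints by an affine term.

### 2.2 Specifications and Certificates

Let $X_u\subseteq X\setminus X_0$ and $X_{VF}\subseteq X$ be compact. The system is *safe* if no trajectory from $X_0$ meets $X_u$. It is *persistent* if every trajectory from $X_0$ meets $X_{VF}$ finitely often. A *barrier certificate* is a function $B$ such that $\{B\le0\}$ contains $X_0$, misses $X_u$ and is forward invariant.

**Definition 2.1 (Closure Certificate).** A function $T:X\times X\to\mathbb R$ is *inductive at depth* $\ell\ge1$ if
$$T(x,y)\ge0\quad\text{for all }(x,y)\in f^\ell,\tag{1}$$
$$T(x',y)\ge0\implies T(x,y)\ge0\quad\text{for all }x,y\in X,\ x'\in f(x).\tag{2}$$
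Let $T$ be inductive at depth $1$. It is a *closure certificate (CC) for safety* if, for some $\xi>0$,
$$T\le-\xi\quad\text{on }X_0\times X_u.\tag{3}$$
It is a *CC for persistence* if there are $\xi>0$ and a bounded ranking function $R$ such that, for all $x_0\in X_0$ and $y,y'\in X_{VF}$,
$$T(x_0,y)\ge0\ \wedge\ T(y,y')\ge0\implies R(x_0,y')\le R(x_0,y)-\xi.\tag{4}$$

Conditions (1) and (2) give $T\ge0$ on $f^k$ for every $k\ge\ell$. Depths above $1$ are needed only to cover the certificates of [5].

The definition in [1] takes $R=T$, and a separate ranking function is allowed in [4, Definition 2]. Our negative results hold for both versions, because they use only the case $y'=y$ of (4):
$$T(x_0,y)<0\quad\text{or}\quad T(y,y)<0\qquad\text{for all }x_0\in X_0,\ y\in X_{VF}.\tag{5}$$

### 2.3 Templates

Let $\mathcal F$ be either the polynomials or the *analytic* functions, meaning those that are real analytic on a neighborhood of their domain. A function is *conjunctive* if it is the minimum of finitely many members of $\mathcal F$, and *disjunctive* if it is their maximum. A single member is both. The *size* of an expression built with $\min$ and $\max$ is the number of occurrences of members of $\mathcal F$ in it.

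Let $X$ be regular. By the identity theorem, a product of nonzero members of $\mathcal F$ on $X$ is nonzero. A set $\Lambda\subseteq X$ is *determining* for $\mathcal F$ if only the zero member vanishes on it. Sets with nonempty interior in $X$ are determining for both classes. For polynomials, determining means Zariski dense.

## 3 Obstructions to Closure Certificates

### 3.1 Limit Sets Force a Change of Sign

Given $T$ and a trajectory $s=(x_k)$ with limit set $\Lambda$, we collect the targets that $T$ excludes somewhere along $s$:
$$N=\{y\in X: T(x_k,y)<0\text{ for some }k\}.$$

**Lemma 1.** *Let $T$ be continuous and inductive at depth $\ell$. Then $N$ is open in $X$, and:*

- *(a) if $y\in N$, then $T(x_k,y)<0$ for all large $k$, and $T\le0$ on $\Lambda\times\{y\}$;*
- *(b) if $y\notin N$, then $T\ge0$ on $\Lambda\times\{y\}$;*
- *(c) $\Lambda\cap N=\emptyset$.*

*Proof.* Openness follows from continuity. By (2), $T(x_k,y)<0$ implies $T(x_{k+1},y)<0$. Passing to limits gives (a) and (b). If $y\in\Lambda$ and $T(x_k,y)<0$, then $T(x_k,x_j)<0$ for some $j\ge k+\ell$. This contradicts $T\ge0$ on $f^{j-k}$. ∎

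The next lemma describes what happens when a moving target enters $N$.

**Lemma 2 (Change of Sign).** *Let $X$ be regular, let $T=\min_iT_i$ be conjunctive and inductive at some depth, and let $\Lambda$ be determining for $\mathcal F$. Let $\gamma:[0,1]\to X$ be a polynomial arc with $\gamma(t)\notin N$ for all $t$ near $0$ and $\gamma(1)\in N$.*

*Then there are $t^*\in(0,1)$ and a nonzero $g\in\mathcal F$ on $X$ with the following property. If $u$ is a continuous curve in $X$ with $T(u(t),\gamma(t))\ge0$ for all $t$ near $t^*$, then $g(u(t^*))=0$. If the $T_i$ are polynomials of degree at most $d$, so is $g$.*

*Proof.* Put $t^*=\inf\{t:\gamma(t)\in N\}$. Then $t^*>0$ by hypothesis, and $t^*<1$ because $N$ is open.

Let $I$ be the set of indices for which $T_i(x,\gamma(t))$ is not identically zero in $(x,t)$. It is nonempty, since $\gamma(1)\in N$. For $i\in I$, analyticity gives a least $m_i\ge0$ such that the $m_i$-th derivative in $t$ at $t^*$ is not identically zero in $x$. By Taylor's formula,
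$$T_i(x,\gamma(t))=(t-t^*)^{m_i}G_i(x,t),\tag{6}$$
where $G_i$ is continuous and $g_i=G_i(\cdot,t^*)$ is a nonzero member of $\mathcal F$. In the polynomial case $\deg g_i\le d$. As $\Lambda$ is determining, some $z\in\Lambda$ has $\prod_{i\in I}g_i(z)\ne0$.

Suppose that every $m_i$ is even. For $t<t^*$, Lemma 1(b) gives $G_i(z,t)\ge0$. Hence $g_i(z)>0$ for all $i\in I$, and so $T(x,\gamma(t))\ge0$ on a neighborhood of $(z,t^*)$. But there are $t$ arbitrarily near $t^*$ with $\gamma(t)\in N$. For each of them, Lemma 1(a) gives states $x_k$ arbitrarily near $z$ with $T(x_k,\gamma(t))<0$. This is a contradiction.

So some $m_i$ is odd, and we take $g=g_i$. For a curve $u$ as in the statement, $(t-t^*)^{m_i}G_i(u(t),t)\ge0$ on both sides of $t^*$. Continuity forces $g(u(t^*))=0$. ∎

Thus $g$ vanishes at the ancestors of $\gamma(t^*)$ that move continuously with the target. In the next two subsections there are too many such ancestors.

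### 3.2 Systems with Disturbances

We call a system *disturbed* if $f(x)=F(x)+D\subseteq X$, where $F$ is continuous and $D\subset\mathbb R^n$ is compact and convex with nonempty interior. The set $D$ may be arbitrarily small.

**Theorem 1 (Conjunctive Certificates Are Trivial).** *Consider a disturbed system with regular $X$. If $T$ is a minimum of finitely many analytic functions and is inductive at depth $\ell$, then*
$$T\ge0\quad\text{on }X\times f^\ell(X).$$
*Consequently, a CC of this form exists for safety if and only if $X_u\cap f(X)=\emptyset$, and for persistence if and only if $X_{VF}\cap f(X)=\emptyset$. In these cases a single polynomial in $y$ suffices.*

*Proof.* Let $\Phi(u,w_1,\dots,w_\ell)$ be the state reached from $u$ under the disturbances $w_1,\dots,w_\ell$. Put $O=\Phi(X\times(\operatorname{int}D)^\ell)$. This set is connected and dense in $f^\ell(X)$. It is open in $\mathbb R^n$, because $w_\ell$ enters additively.

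*Step 1: every $x\in X$ starts a trajectory whose limit set contains an open ball $A\subseteq O$.* Let $D$ contain the ball of radius $3\rho$ about $w$, and put $F_w=F+w$. By compactness there are $k\ge\ell$ and $j\ge1$ such that $a=F_w^k(x)$ satisfies $|F_w^j(a)-a|<\rho$. Note that $a\in O$.

For a small open ball $A\subseteq O$ about $a$, we have $|F_w^j(u)-u'|<3\rho$ for all $u,u'\in A$. Adjusting the last disturbance gives $u'\in f^j(u)$. A trajectory from $x$ can therefore go to $a$ and then visit a dense sequence in $A$.

*Step 2: the contradiction.* Suppose $T(x,y)<0$ with $y\in f^\ell(X)$. By continuity we may assume $y\in O$. Take the trajectory of Step 1 from $x$. Its limit set is determining, $y\in N$, and $A\cap N=\emptyset$ by Lemma 1(c). Join $a$ to $y$ by a polynomial arc $\gamma$ in $O$, and take $t^*$ and $g$ from Lemma 2.

Write $\gamma(t^*)=\Phi(u_0,w_1,\dots,w_\ell)$ with all $w_i\in\operatorname{int}D$. For $u\in X$ near $u_0$ and $t$ near $t^*$, the vector
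$$w_\ell+\gamma(t)-\Phi(u,w_1,\dots,w_\ell)$$
lies in $D$. Using it as the last disturbance shows that $(u,\gamma(t))\in f^\ell$. Lemma 2, applied to constant curves, now says that $g$ vanishes on a neighborhood of $u_0$ in $X$. Hence $g=0$, a contradiction.

*Step 3: the criteria.* Necessity follows from (3) and (5). Conversely, suppose the region is disjoint from the compact set $f(X)$. Choose a polynomial $b$ with $b\ge0$ on $f(X)$ and $b\le-1$ on the region. Then $T(x,y)=b(y)$ satisfies (1) and (2). For safety it satisfies (3), and for persistence the premise of (4) never holds. ∎

The certificate $T(x,y)=-y$ that proves [1, Theorem 3] has exactly this trivial form.

### 3.3 Deterministic Polynomial Systems

Now let $f:\mathbb R^n\to\mathbb R^n$ be a polynomial map with $f(X)\subseteq X$. We use the following hypothesis.

> **(H)** For every real algebraic set $E\subsetneq\mathbb R^n$ with $f(E)\subseteq E$, the set $(\operatorname{int}X)\setminus E$ is connected.

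It excludes, for example, maps that preserve the sign of a polynomial $h$ taking both signs on $X$. For such maps $h(x)h(y)$ is inductive.

**Theorem 2 (Reduction to Unrolling).** *Let $X$ be regular, let $f$ be a polynomial map satisfying* (H), *and let the orbit of some $x_0\in X_0$ have a Zariski-dense limit set. If $T$ is a minimum of finitely many polynomials and is inductive at some depth $\ell$, then*
$$T(x_0,y)\ge0\quad\text{for all }y\in X_\infty:=\bigcap_k f^k(X).$$
*Consequently, if the system is safe, it has a safety CC of this form if and only if $X_u\cap f^k(X)=\emptyset$ for some $k\ge1$. In that case a single polynomial suffices.*

*Proof.* Suppose $T(x_0,y)<0$ with $y\in X_\infty$. Discard the components $T_i$ that are zero polynomials, which does not change $\{T\ge0\}$. Let $d$ bound the degrees of the others. Define $\Lambda$ and $N$ from the orbit of $x_0$.

*Step 1: an invariant algebraic set.* Let $E_k$ be the set of $x\in\mathbb R^n$ such that some nonzero polynomial of degree at most $d$ vanishes at $x,f(x),\dots,f^k(x)$. This says that the matrix of monomials evaluated at these points lacks full column rank, so $E_k$ is algebraic.

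The sets $E_k$ decrease. By Hilbert's basis theorem they equal one set $E$ for all $k\ge K$, for some $K$. Since $f(E_{K+1})\subseteq E_K$, we have $f(E)\subseteq E$.

If $x_0$ were in $E$, finite dimensionality would give one nonzero polynomial vanishing on its entire orbit, and hence on $\Lambda$. So $E$ is proper. By (H), the open set $U=(\operatorname{int}X)\setminus E$ is connected. It is also dense in $X$.

*Step 2: an open set outside $N$.* Lemma 1(b) and (c) give $T\ge0$ on $\Lambda\times\Lambda$. This product is Zariski dense, so $\prod_iT_i$ does not vanish on all of it. Hence $T(z,z')>0$ for some $z,z'\in\Lambda$. By Lemma 1(a), some open neighborhood $A$ of $z'$ in $X$ misses $N$.

*Step 3: the contradiction.* Put $L=K+\ell$. Both $z'$ and $y$ lie in $f^L(X)$. The preimages of $A$ and $N$ under $f^L$ are thus nonempty and open in $X$, so both meet $U$. Join the first to the second by a polynomial arc $\alpha$ in $U$, and apply Lemma 2 to $\gamma=f^L\circ\alpha$.

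For $0\le j\le K$, the curve $u=f^j\circ\alpha$ satisfies $(u(t),\gamma(t))\in f^{L-j}$, and $L-j\ge\ell$. Therefore $g$ vanishes at all the points $f^j(\alpha(t^*))$. This means that $\alpha(t^*)\in E_K=E$, contradicting the choice of $\alpha$.

*Step 4: the criterion.* Condition (3) now forces $X_u\cap X_\infty=\emptyset$, and compactness gives the required $k$. Conversely, given $k$, choose a polynomial $b$ that is nonnegative on $f^k(X)$ and negative on $X_u$. Put
$$T(x,y)=b(y)\prod_{j=1}^{k}|y-f^j(x)|^2.$$
Then $T(x,y)\ge0$ exactly when $b(y)\ge0$ or $y=f^j(x)$ for some $j\ge1$. This gives (1) and (2). Safety and compactness give (3). ∎

A *Hénon map* has the form $f(u,v)=(p(u)+\beta v,\,u)$, where $p$ is a polynomial of degree at least $2$ and $\beta\ne0$.

**Corollary 1 (Hénon Maps).** *The conclusions of Theorem 2 hold for every Hénon map on a regular forward-invariant set $X$, provided some initial state has an infinite limit set.*

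*Proof.* Bedford and Smillie proved that a composition of Hénon maps has no invariant algebraic curve in $\mathbb C^2$ ([13, Proposition 4.2]; see also [14, Proposition 1.7]). Suppose $E\subsetneq\mathbb R^2$ is algebraic and infinite, with $f(E)\subseteq E$. Its complex Zariski closure has dimension one, and the automorphism $f$ permutes the one-dimensional components. An iterate of $f$ then preserves a curve, which is impossible.

So every proper forward-invariant algebraic set is finite. This gives (H). It also shows that an infinite limit set, whose Zariski closure is forward invariant, is Zariski dense. ∎

An assumption on limit sets is needed, because the obstruction disappears when all initial states converge to stable cycles.

**Proposition 1 (Stable Cycles).** *Let $f$ be a polynomial map and let the system be safe. Let $P\subseteq X\setminus X_u$ be a finite union of periodic orbits whose multipliers all have modulus below $1$. If every orbit from $X_0$ converges to $P$, then a polynomial CC for safety exists.*

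The proof is in Appendix A.

### 3.4 Disjunctive Certificates for Persistence

A maximum of two polynomials repaired the introductory example. For persistence, maxima can fail too.

**Theorem 3 (Obstruction to Disjunctive Certificates).** *Let $X$ be regular, and let $y_1,y_2$ lie in one connected component of $X_{VF}$. Suppose a trajectory $s$ from $X_0$ visits $y_1$ at a positive time and has a limit set that is determining for $\mathcal F$. Suppose also that $y_2$ is reachable in one or more steps from every state of $s$. Then no maximum of finitely many members of $\mathcal F$ is a CC for persistence.*

*Proof.* Suppose $T=\max_iT_i$ is one. Since $T(x_0,y_1)\ge0$, condition (5) gives $T(y_1,y_1)<0$. As $y_1$ is a state of $s$, we get $y_1\in N$. The reachability assumption gives $y_2\notin N$. By connectedness, some $y\in X_{VF}\setminus N$ lies in the closure of $N$.

Lemma 1(a), Lemma 1(b) and continuity give $T=0$ on $\Lambda\times\{y\}$. Thus $\prod_iT_i(\cdot,y)$ vanishes on $\Lambda$, and some factor vanishes on all of $X$. Then $T(x,y)\ge0$ for every $x$, contradicting (5). ∎

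## 4 Constructing Min–Max Closure Certificates

For $A\subseteq X$, let $A^{+\delta}$ be the set of states within distance $\delta$ of $A$. Let $f^{+\delta}$ consist of the pairs $(z,z')\in X\times X$ with $|z-x|\le\delta$ and $|z'-x'|\le\delta$ for some $(x,x')\in f$. Safety or persistence holds *robustly* if, for some $\delta>0$, it holds for $(X,X_0^{+\delta},f^{+\delta})$ with the region $X_u^{+\delta}$ or $X_{VF}^{+\delta}$, respectively.

**Theorem 4 (Two Polynomials for Safety, Three for Persistence).** *Consider any system as in Section 2.1.*

- *(a) If it is robustly safe, it has a CC of the form $\max\{B(x),-B(y)\}$ with $B$ a polynomial.*
- *(b) If it is robustly persistent, there are polynomials $V,W$ and a univariate polynomial $q$ such that*
$$T(x,y)=\max\Big\{V(x)-W(y)+\tfrac13,\ \min\big\{V(x)-W(y)+\tfrac23,\ q(W(y))\big\}\Big\}\tag{7}$$
*is a CC, with ranking function $R(x_0,y)=W(y)$ and $\xi=1/6$.*

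*Neither the size two in (a) nor the size three in (b) can be lowered in general, even with analytic components.*

The idea behind (7) is that $\{V<\theta\}$ will be invariant unless $\theta$ is close to an integer. The sign of $q$ switches between two thresholds, so that the one in use always stays away from the integers.

*Proof.* Choose $\delta$ so that the property holds with margin $2\delta$. Fix finitely many points $z_j\in X$ and a continuous partition of unity $(\varphi_j)$ on $X$, with $\varphi_j(x)=0$ when $|x-z_j|>\delta$. For any function $\nu$ on $X$, put $\bar\nu=\sum_j\nu(z_j)\varphi_j$. Then $\bar\nu$ is continuous, and $\bar\nu(x)$ is an average of values of $\nu$ within distance $\delta$ of $x$.

*(a)* Let $\nu=-1$ on the states of $f^{+\delta}$-trajectories from $X_0^{+\delta}$, and $\nu=1$ elsewhere. Then $\bar\nu=-1$ on $X_0$ and $\bar\nu=1$ on $X_u$. Suppose $\bar\nu(x)<1$ and $x'\in f(x)$. Then $\nu=-1$ at some state within $\delta$ of $x$, and hence at every state within $\delta$ of $x'$. So $\bar\nu(x')=-1$.

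Take a polynomial $B$ within $1/2$ of $\bar\nu$ on $X$. The set $\{B<0\}$ is forward invariant. The function $\max\{B(x),-B(y)\}$ is negative exactly when $B(x)<0<B(y)$, so it satisfies (1) and (2). It satisfies (3) with $\xi=1/2$.

*(b) Bounding the visits.* Cover $X$ by $K$ sets of diameter at most $\delta$. An $f^{+\delta}$-trajectory $(x_k)$ from $X_0^{+\delta}$ visits $X_{VF}^{+\delta}$ at most $K$ times. Otherwise two visits $x_i,x_j$ with $i<j$ would lie within $\delta$ of each other. Then $(x_{j-1},x_i)\in f^{+2\delta}$, and repeating $x_i,\dots,x_{j-1}$ forever would violate persistence with margin $2\delta$.

*Defining the polynomials.* Put $\varepsilon=1/18$ and $L=18(K+1)$. Let $\nu(z)$ be the largest number of visits to $X_{VF}^{+\delta}$ at positive times along an $f^{+\delta}$-trajectory from $z$, capped at $L$. Define $\mu(z)$ in the same way, but counting time $0$ as well. Then:

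- $\nu\le\mu$ everywhere;
- $\nu\le K$ on $X_0^{+\delta}$;
- $\mu(z')\le\nu(z)$ whenever $(z,z')\in f^{+\delta}$.

Choose polynomials $V$ and $W$ within $\varepsilon$ of $\bar\nu$ and $\bar\mu$ on $X$, respectively, and set
$$q(t)=-\prod_{j=0}^{L}(t-j)\big(t-j-\tfrac12\big).$$
On the range of $W$, we have $q(t)\ge0$ exactly when the fractional part of $t$ lies in $[0,\frac12]$.

*Condition (1).* Let $(x,x')\in f$, and let the integer $k$ be the minimum of $\nu$ within $\delta$ of $x$. Then $\bar\nu(x')\le\bar\mu(x')\le k\le\bar\nu(x)$. Hence
$$V(x)\ge k-\varepsilon,\qquad V(x')\le k+\varepsilon,\qquad W(x')\le k+\varepsilon.\tag{8}$$
In particular, $T(x,x')\ge\frac13-2\varepsilon>0$.

*Condition (2).* By (8), the set $\{V<\theta\}$ is forward invariant whenever $\theta$ is farther than $\varepsilon$ from every integer. From (7), $T(x,y)<0$ exactly when $V(x)<\theta(y)$, where
$$\theta(y)=\begin{cases}W(y)-\frac23&\text{if }q(W(y))\ge0,\\[2pt] W(y)-\frac13&\text{otherwise.}\end{cases}$$
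The fractional part of $\theta(y)$ lies in $[\frac13,\frac56]$ in the first case and in $(\frac16,\frac23)$ in the second. So $\{x:T(x,y)<0\}$ is forward invariant for every $y$, which is (2).

*Condition (4).* Let $x_0\in X_0$ and $y\in X_{VF}$ satisfy $T(x_0,y)\ge0$. Then $W(y)\le V(x_0)+\frac23$, so $\bar\mu(y)\le K+\frac23+2\varepsilon<K+1$.

Every $z_j$ with $\varphi_j(y)>0$ lies in $X_{VF}^{+\delta}$. It therefore has $\mu(z_j)=\nu(z_j)+1$, unless both values equal $L$. These exceptional points have total weight at most $\bar\mu(y)/L<\varepsilon$. Thus $\bar\nu(y)\le\bar\mu(y)-1+\varepsilon$, and
$$V(y)\le W(y)-1+3\varepsilon=W(y)-\tfrac56.$$
If also $T(y,y')\ge0$, then $W(y')\le V(y)+\frac23\le W(y)-\frac16$.

Optimality of the two sizes is proved in Section 6.1. ∎

Part (b) uses the freedom to choose $R$. We do not claim it for $R=T$.

## 5 Consequences for Existing Approaches

The obstructions concern the exact conditions (1)–(4). No choice of solver or S-procedure multiplier can avoid them. They also apply to two recent generalizations.

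A *vector CC* [6] is a vector $\mathbf T$ of functions with $\mathbf T(x,x')\ge0$ and $\mathbf T(x,y)\ge M\,\mathbf T(x',y)$ for $x'\in f(x)$, where $M$ is a nonnegative matrix. At each point, some component must meet the safety or ranking requirement.

An *interpolation-inspired CC* [5] is a sequence $T_0,\dots,T_k$ with $T_0\ge0$ on $f$, such that $T_i(x',y)\ge0$ implies $T_{\min(i+1,k)}(x,y)\ge0$. Its requirements include (3) or (4) for $T_k$.

**Corollary 2.** *In the setting of Theorem 1, let $Y$ be $X_u$ or $X_{VF}$. An analytic vector CC exists only if $Y\cap f(X)=\emptyset$. An analytic interpolation-inspired CC $T_0,\dots,T_k$ exists only if $Y\cap f^{k+1}(X)=\emptyset$. In the setting of Theorem 2, a polynomial safety certificate of either kind exists only if $X_u\cap X_\infty=\emptyset$.*

*Proof.* The minimum of the components of a vector CC is inductive at depth $1$. The last function of an interpolation-inspired CC is inductive at depth $k+1$. Each satisfies (3) or (5), so Theorems 1 and 2 apply. ∎

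**Neural and smooth templates.** Networks with analytic activations, such as $\tanh$ or the sigmoid, are subject to Theorem 1 at every size, although they are universal approximators. Smoothness alone causes no obstruction. Every closed set is the zero set of a nonpositive $C^\infty$ function, so the certificates of Theorem 4 can be replaced by smooth ones with the same nonnegativity sets.

**Products with automata.** The LTL certificates of [1] live on a product $X\times Q$ with an automaton. This set is disconnected, so Theorems 1–3 do not apply to it directly. For safety, the automaton itself supplies the missing disjunction. With $B$ as in Theorem 4(a), one can use $B(x)$ from the initial to the accepting automaton state, and the constant $1$ for all other pairs. For persistence, the next section shows that the usual two-state automaton does not always help.

## 6 Case Studies

### 6.1 A Bistable System

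Let $X=[-1.1,1.1]^2$ and consider the disturbed system
$$f(u,v)=\big(p(u),\,v/2\big)+[-0.01,0.01]^2,\qquad p(u)=\tfrac12(3u-u^3).$$
Since $|p|\le1$ on $[-1.1,1.1]$, we have $f(X)\subseteq X$. For small $\delta$, the transitions of $f^{+\delta}$ deviate from $(p(u),v/2)$ by at most $0.02$ in each coordinate. As $p>0.55$ on $[0.39,1.1]$, they satisfy
$$u\ge0.39\implies u'>0.53,\qquad u\le-0.39\implies u'<-0.53.\tag{9}$$

**Safety.** Let $X_0=\{u\ge0.9\}$ and $X_u=\{u\le-0.9\}$. By (9), safety is robust and $0.5-u$ is a linear barrier certificate. The equilibrium $(-1,0)\in X_u$ lies in every $f^\ell(X)$. By Theorem 1 and Corollary 2, there is no analytic CC, vector CC or interpolation-inspired CC, with any number of components. In particular, the size in Theorem 4(a) is optimal.

**Persistence.** Let $X_0=\{(0,1)\}$, and let $X_{VF}$ be the annulus $0.4\le|x|\le0.5$. Every perturbed trajectory, from any state, has $|v|\le0.05$ from some time on. A later visit to $X_{VF}$ requires $|u|\ge0.39$, and by (9) it is the last visit. So persistence is robust.

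The point $y_1=(0,\frac12)$ lies in $X_{VF}\cap f(X)$, so Theorem 1 excludes conjunctive certificates.

For disjunctive certificates, follow the undisturbed orbit of $(0,1)$ through $y_1$ into the box $A=[-0.001,0.001]^2$. Any point of $A$ can be reached from any other in one step. We can therefore continue to a trajectory $s$ that stays in $A$ and has limit set $A$.

The map $p$ is an increasing bijection of $[0,1]$ with $p(u)>u$ on $(0,1)$, so the backward orbit of $\frac12$ tends to $0$. Hence $y_2=(\frac12,0)$ is reachable from every state of $s$, and Theorem 3 excludes disjunctive certificates.

Every expression of size at most two is conjunctive or disjunctive. So the size in Theorem 4(b) is optimal, which completes the proof of Theorem 4.

**Persistence as an LTL property.** Take the Büchi automaton that starts in $q_0$, moves to the accepting state $q_1$ on reading a state in $X_{VF}$, and moves to $q_0$ otherwise. Suppose the product has a CC with analytic components $T_{ij}$. Lift $s$ to the product, where its limit set is $A\times\{q_0\}$, and put $N_1=\{y:(y,q_1)\in N\}$.

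As in the proof of Theorem 3, the successor of $y_1$ on $s$ lies in $N_1$, and the successors of $y_2$ do not. At a boundary point $y$ of $N_1$ in $X$, Lemma 1 shows that $T_{01}(\cdot,y)$ vanishes on $A$, and hence on $X$. Every product trajectory from $(y,q_1)$ reaches $X\times\{q_0\}$, so (2) gives $T_{11}(y,y)\ge0$. Together with $T_{01}(x_0,y)=0$, this contradicts (5).

### 6.2 A Hénon Map

Let $X=[-1.51,0.79]^2$ and
$$f(u,v)=\big(u^2-\tfrac32+v/1000,\ u\big),$$
with $X_0=\{-0.55\le u\le0.74\}$ and $X_u=\{-0.84\le u\le-0.81\}$. The first coordinate of $f$ stays in $[-1.502,0.782]$, so $f(X)\subseteq X$.

On $X$, the inequality $u\le-0.85$ implies $u'>-0.78$, and $u\ge-0.8$ implies $u'<-0.855$. Hence
$$B(u,v)=-(u+0.85)(u+0.8)$$
is a quadratic barrier certificate, and $\max\{B(x),-B(y)\}$ is a CC.

The polynomial $u^2-0.999u-1.5$ changes sign on $[-0.84,-0.81]$. So $X_u$ contains a fixed point of $f$ and meets every $f^k(X)$. Appendix B constructs an initial state with an infinite limit set. By Corollary 1, this deterministic quadratic system has no polynomial CC of any degree.

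## 7 Conclusion

Polynomial closure certificates do not subsume polynomial barrier certificates. On a regular state set, an arbitrarily small full-dimensional disturbance reduces them to a one-step check. Under the hypotheses of Theorem 2, deterministic recurrence reduces safety proofs to finite unrolling. The remedy is a small amount of Boolean structure: two polynomials for robust safety, and three together with a ranking function for robust persistence. Degree bounds for the template (7), and an efficient procedure to search it, remain open.

## Appendix A: Proof of Proposition 1

The basin of $P$ is open in $\mathbb R^n$. By exponential stability, on each compact subset of the basin we have
$$\operatorname{dist}(f^k(x),P)\le C\lambda^k\operatorname{dist}(x,P)$$
for some $C$ and $\lambda<1$. Hence $S=P\cup\bigcup_{k\ge0}f^k(X_0)$ is compact, and it misses $X_u$. Choose a compact neighborhood $Q$ of $S$ that lies in the basin and misses $X_u$.

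On $X$, the polynomial $h_0(x)=\prod_{p\in P}|x-p|^2$ is bounded above and below by positive multiples of $\operatorname{dist}(x,P)^2$. Thus $h_0\circ f^k\le C'\lambda^{2k}h_0$ on $Q\cap X$. In particular, $\sigma=\sup_{X_0}\sum_k h_0\circ f^k$ is finite.

By the Weierstrass theorem, choose a polynomial $w>0$ on $X$ with $w\sigma\le\frac12$ on $S$ and $wh_0\ge2$ on $X\setminus\operatorname{int}Q$. Put $h=wh_0$. For some $m\ge1$ we have $h\circ f^m\le h$ on $Q\cap X$. Define
$$V=\sum_{k=0}^{m-1}h\circ f^k,\qquad Z=\{x\in X:V(x)\le1\}.$$
Then $V\ge h\ge0$ on $X$, so $Z\subseteq Q$. Moreover, $V\le\frac12$ on $X_0$, and $V\circ f-V=h\circ f^m-h\le0$ on $Z$.

Choose a polynomial $c$ with $c\le1$ on $X$, $c\le0$ on $Z$ and $c\ge\frac34$ on $X_u$. Let $T(x,y)=V(x)-c(y)$.

- If $x\in Z$, then $c(f(x))\le0\le V(x)$. If $x\notin Z$, then $c(f(x))\le1<V(x)$. This proves (1).
- If $V(x)<c(y)$, then $x\in Z$, so $V(f(x))<c(y)$. This proves (2).
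- On $X_0\times X_u$ we have $T\le-\frac14$, which is (3). ∎

## Appendix B: An Infinite Limit Set for Section 6.2

Let $p(u)=u^2-\frac32$ and $\eta=0.00151$, so that $|v/1000|\le\eta$ on $X$. The map $p$ is strictly monotone on each interval below.

| $i$ | $J_i$ | $p(J_i)$ | successors of $i$ |
|---|---|---|---|
| 1 | $[-0.55,\,-0.01]$ | $[-1.4999,\,-1.1975]$ | 2 |
| 2 | $[-1.498,\,-1.2]$ | $[-0.06,\,0.744004]$ | 3 |
| 3 | $[0.01,\,0.74]$ | $[-1.4999,\,-0.9524]$ | 4 |
| 4 | $[-1.498,\,-0.96]$ | $[-0.5784,\,0.744004]$ | 1, 3 |

Whenever $j$ is a successor of $i$, we have $p(J_i)\supseteq J_j+[-\eta,\eta]$. Choose a path $(i_k)_{k\ge0}$ from $i_0=1$ that is not eventually periodic. With $u_{-1}=0$, the formula
$$\Psi(u)_k=\big(p|_{J_{i_k}}\big)^{-1}\big(u_{k+1}-u_{k-1}/1000\big)$$
defines a continuous self-map of $\prod_kJ_{i_k}$, which is convex and compact in the product topology. By the Schauder–Tychonoff theorem it has a fixed point $(u_k)$. The states $(u_k,u_{k-1})$ form an orbit of $f$ from $X_0$.

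If its limit set were finite, this orbit would converge to a periodic orbit. The values $u_{2k}$ lie in the disjoint compact intervals $J_1$ and $J_3$, so the sequence $(i_{2k})$ would be eventually periodic. Since $i_{2k+1}=i_{2k}+1$, the whole path would be eventually periodic, contrary to its choice. ∎
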